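# A Capacity Threshold for Count Queries on Perturbed Tables

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many perturbed rows are needed to answer a typical count query. The setting is uniform retention replacement on $k$ columns, each divided into $m$ equal buckets, with $m$, the retention probability $p$ and the accuracy fixed as $k$ grows. The query counts the rows that fall in a random list of about $e^{Rk}$ cells, and the table is arbitrary. We find the exact exponential rate of the number of rows for every $R$ and $p$. The rate is zero precisely when $R$ is at most the Shannon capacity of the perturbation. Strictly below capacity, $\exp(\Theta(k^{1/3}))$ rows are necessary and sufficient for error at most $1/4$, just as for a single cell. Above capacity the rate passes through three further regimes. For arbitrary lists, we show that all sublists can be counted from subexponentially many rows if and only if the list can be decoded with subexponentially small success probability.

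## 1. INTRODUCTION

In the scheme of Agrawal, Srikant and Thomas [1], each client keeps each of its data elements with probability $p$ and otherwise substitutes a random value. The server recovers counts by inverting a tensor product transition matrix. For $k$ columns the condition number of this matrix is about $p^{-k}$. This suggests that the cost of a query is exponential in $k$ and varies smoothly with $p$.

We ask whether that is true of a typical query. Divide each column into $m$ buckets, so that every row lies in one of $m^k$ cells. Any count over these buckets can be written as

```
select count(*) from T
where (bucket(A1), ..., bucket(Ak)) in L
```

for a list $L$ of cells. We choose $L$ at random with about $e^{Rk}$ entries. The estimate must be accurate on every table, including tables chosen with knowledge of $L$.

The answer has a sharp threshold. If $R$ is below the capacity of the perturbation, viewed as a communication channel, then $\exp(\Theta(k^{1/3}))$ rows are needed. If $R$ is above capacity, exponentially many are needed, and we compute the exponent. Hence a small decrease in $p$ can cube the logarithm of the number of rows needed for one fixed query.

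Decoding alone does not explain this. The rows of the table need not belong to $L$, and a row that differs from a listed cell in one column must not be counted. Our estimators therefore have two parts. One locates the listed cells that could have produced a perturbed row. The other cancels, in expectation, all candidates that are not exact matches.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the exponent and describes the estimators. Section 5 gives matching limits on all estimators. Section 6 treats arbitrary lists and the range below capacity. Section 7 gives numerical values, and Section 8 concludes. Proofs appear in the Appendix.

## 2. RELATED WORK

Retention replacement is a form of randomized response [17]. Matrix inversion and iterative Bayesian reconstruction for several columns were given in [1]. Recent work studies maximum likelihood estimation for randomized response [13] and the inversion of multi-attribute randomizers [16].

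Counting a single cell, with $m=2$, is the estimation problem of *noisy population recovery* [6, 7, 18]. The closest results to ours are those of De, O'Donnell and Servedio [5] and Polyanskiy, Suresh and Wu [14]. They show that error $\epsilon$ costs $\exp(\Theta(k^{1/3}\ln^{2/3}(1/\epsilon)))$ rows at a fixed noise rate. Summing their estimator over $e^{Rk}$ cells gives only $e^{O(k)}$. Our Theorem 2 removes the dependence on the size of the list. It borrows their use of a short arc of the unit circle, an idea that goes back to [3]. General variational formulas for estimating a linear functional appear in [14, 15]. To our knowledge, the resulting exponent has not been evaluated for random queries.

*Soft covering* [9, 19] asks how close the output of a channel is to uniform when its input is a random codeword. The second and third expressions in Theorem 1 are the known soft covering exponent for relative entropy [10, 12], and the first half of Lemma 5 is a standard soft covering calculation. We show that an estimator attains this exponent on all tables up to a certain rate, and that no estimator attains it beyond that rate. The shape of the answer, two curves joined by a line, resembles Gallager's error exponent bounds [8].

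We also use low-degree polynomials that approximate a conjunction with small error [4], and the list decodability of random codes [20]. The linear approximate degree of uniformly random Boolean functions is due to Ambainis [2].

## 3. DATA PERTURBATION

Fix $m\ge2$ and $0<p<1$, and identify the cells with $G=\mathbb Z_m^k$. Write $|z|$ for the number of nonzero coordinates of $z$, and $\langle g\rangle$ for the average of a function $g$ over $G$.

DEFINITION 1. **Uniform Perturbation** [1]: *Independently for each data element, the value is kept with probability $p$ and is otherwise redrawn uniformly from $\mathbb Z_m$.*

This covers categorical columns with $m$ values and numeric columns cut into $m$ equal buckets. In the numeric case our estimators read only the buckets. Our lower bounds also apply, because the values in a table may be uniform within their buckets, and then the exact perturbed values carry no further information.

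Put $\alpha=1+(m-1)p$ and $\beta=1-p$. A cell $x$ is perturbed to $x+z$ with probability $m^{-k}a(z)$, where
$$a(z)=\alpha^{k-|z|}\beta^{|z|}.$$
Let $A=A_p$ be the transition matrix, so that $Ag(x)$ is the expectation of $g$ at a perturbed copy of $x$. This matrix is symmetric and commutes with translations. The characters $\chi_\omega(x)=e^{2\pi i\,\omega\cdot x/m}$ satisfy $A\chi_\omega=p^{|\omega|}\chi_\omega$.

The next definition adapts the notion of a reconstructible function from [1].

DEFINITION 2. **Rows Needed:** *For $L\subseteq G$, let $n(L,p)$ be the least $n\ge1$ for which some estimator has the following property. On every table $T$ with at least $n$ rows, it computes from the perturbed table the fraction of rows of $T$ in $L$, to within $\epsilon$, with probability at least $1-\delta$.*

Unless stated otherwise, $\epsilon,\delta\in(0,1/2)$ are fixed. We write $f$ for the indicator of $L$.

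DEFINITION 3. **Random List:** *For $0<R\le\ln m$, a random list of rate $R$ contains each cell independently with probability $q=\frac12e^{Rk}m^{-k}$.*

The case $R=\ln m$ is a uniformly random query. "With high probability" means with probability tending to one over the choice of $L$, as $k\to\infty$ with all other parameters fixed.

Two functions describe the answer:
$$\varphi(s)=\ln\frac{\alpha^s+(m-1)\beta^s}{m},\qquad h(\tau)=-\tau\ln\frac{\tau}{m-1}-(1-\tau)\ln(1-\tau).$$
The function $\varphi$ is convex, with $\langle a^s\rangle=e^{k\varphi(s)}$, $\varphi(1)=0$ and $\varphi(2)=\ln(1+(m-1)p^2)$. The inverse $h^{-1}$ is taken in $[0,1-1/m]$.

The number $N_j$ of cells with $|z|=j$ lies between $e^{kh(j/k)}/(k+1)$ and $e^{kh(j/k)}$. For $\tau\le1-1/m$, at most $e^{kh(\tau)}$ cells have $|z|\le\tau k$.

## 4. RECONSTRUCTION

### 4.1 The Exponent

Define three rates:
$$R_0=\varphi'(1),\qquad R_1=\varphi'(2),\qquad R_2=h(\tau_*),\quad\text{where }\ \tau_*=\frac{(m-1)p^2}{1+(m-1)p^2}.$$
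The first is the Shannon capacity of the perturbation of one column. The Appendix checks that $R_0<R_1\le R_2<\ln m$.

THEOREM 1. *Fix $m,p,\epsilon,\delta$ and $0<R\le\ln m$. For a random list $L$ of rate $R$, the quantity $\frac1k\ln n(L,p)$ converges in probability to*
$$E(R)=\begin{cases}0& R\le R_0,\\[2pt] \max_{0\le\lambda\le1}\{\lambda R-\varphi(1+\lambda)\}& R_0\le R\le R_1,\\[2pt] R-\ln(1+(m-1)p^2)& R_1\le R\le R_2,\\[2pt] 2h^{-1}(R)\ln(1/p)& R_2\le R\le\ln m.\end{cases}$$

The function $E$ is continuous, and it is positive exactly when $R>R_0$. The rest of this section gives the upper bound.

### 4.2 Estimators from Kernels

Each of our estimators averages a function $g$ over the perturbed rows. By Chebyshev's inequality,
$$\max|Ag-f|\le\epsilon/2\quad\Longrightarrow\quad n(L,p)\le\left\lceil\frac{4\max A(g^2)}{\delta\epsilon^2}\right\rceil+1.\tag{1}$$

We build $g$ by placing a copy of a kernel at every listed cell.

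DEFINITION 4. **Good Kernel:** *A sequence of functions $\kappa:G\to\mathbb R$ is $(R,E)$-good if the following hold.*

1. *$A\kappa(0)=1$, and $|A\kappa|\le1$ everywhere.*
2. *$e^{Rk}\langle(A\kappa)^2\rangle\le k^{O(1)}$.*
3. *Both $e^{Rk}\langle\kappa^2\rangle$ and $\max A(\kappa^2)$ are at most $e^{Ek+o(k)}$.*
4. *For some split of the columns into at most two blocks, $\kappa(z)$ depends only on the number of nonzero coordinates of $z$ in each block.*

The first two conditions bound the bias by a polynomial in $k$, and the third controls the variance. The next lemma removes the remaining bias at subexponential cost.

LEMMA 1. *Let $\eta\in(0,1/2)$ satisfy $\ln(1/\eta)=o(k)$. There are $D=o(k)$ and a function $Q$ with $Q(0)=1$ and $|Q(w)|\le\eta$ for $w=1,\dots,k$, with the following property. For every $\kappa$, the function $\kappa'$ defined by $A\kappa'(x)=Q(|x|)\,A\kappa(x)$ satisfies*
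$$|\kappa'(y)|\le e^{o(k)}\max_{|v|\le D}|\kappa(y+v)|,$$
*uniformly in $\kappa$ and $y$.*

LEMMA 2. *If an $(R,E)$-good kernel exists, with $E\ge0$, then a random list of rate $R$ has $n(L,p)\le e^{Ek+o(k)}$ with high probability.*

### 4.3 Three Kernels

At low rates we use the normalized indicator of a Hamming ball, which amounts to list decoding. At high rates we use the sum of all characters of one weight. It has just enough terms to fit the list, and it avoids the smallest eigenvalues of $A$. At intermediate rates we use the ball on some columns and the characters on the others.

LEMMA 3. *For every $0<R\le\ln m$ there is an $(R,E(R))$-good kernel.*

## 5. LIMITS ON RECONSTRUCTION

The lower bounds hold for all estimators. They come from pairs of distributions on rows that have different counts but look alike after perturbation. We use the two-point method with the squared Hellinger distance $H^2(P,P')=\sum_y(\sqrt{P(y)}-\sqrt{P'(y)})^2$.

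LEMMA 4. *Suppose that distributions $P_+,P_-$ on $G$ satisfy $P_+(L)-P_-(L)\ge2\epsilon+\zeta$ with $\zeta>0$. Then $n(L,p)\ge c/H^2(P_+A,P_-A)$, where $c>0$ depends only on $\zeta$ and $\delta$.*

The obvious pair is the uniform distribution on $L$ and the uniform distribution on its complement. This pair is essentially optimal up to rate $R_2$. Beyond $R_2$, the two are distinguished mainly by low-order marginals. A negligible change to the distributions makes all those marginals agree, and the resulting pair is exponentially harder to distinguish.

LEMMA 5. *Let $L$ be a random list of rate $R$.*

*(a) For each $\lambda\in[0,1]$, with high probability $\ln n(L,p)\ge k(\lambda R-\varphi(1+\lambda))-o(k)$.*

*(b) For each $\tau$ with $\tau_*<\tau<h^{-1}(R)$, with high probability $\ln n(L,p)\ge2\tau k\ln(1/p)-o(k)$.*

## 6. EXTENSIONS

### 6.1 Arbitrary Lists

The connection with decoding does not depend on the list being random.

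DEFINITION 5. **Decoding Probability:** *A decoder for a nonempty list $L$ is a family of functions $d_c:G\to[0,1]$, indexed by $c\in L$, with $\sum_cd_c\le1$. The decoding probability is*
$$\gamma(L,p)=\max_d\ \min_{c\in L}\ A_pd_c(c).$$

Here $d_c(y)$ is the probability of guessing $c$ on seeing $y$. The definition concerns only rows that belong to $L$, whereas the following bound holds for all tables.

THEOREM 2. *Fix $m$ and $0<p'<p<1$. There is a constant $K$ such that for every $k$, every nonempty list $L$, every $S\subseteq L$ and all $\epsilon,\delta\in(0,1/2)$,*
$$\ln n(S,p)\le K\big(k^{1/3}\Lambda^{2/3}+\Lambda\big)+\ln\frac1\delta,\qquad\text{where }\ \Lambda=\ln\frac{2}{\epsilon\,\gamma(L,p')}.$$

A single cell has $\gamma=1$, which recovers the upper bound of [5, 14] at a fixed noise rate. The proof also applies to sum aggregates in which each listed cell has a weight in $[0,1]$ and all other cells have weight zero.

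On the exponential scale, no gap between $p'$ and $p$ is needed, and the converse holds.

THEOREM 3. *Fix $m,p,\epsilon,\delta$, and let $L_k\subseteq\mathbb Z_m^k$ be nonempty. Then $\max_{S\subseteq L_k}n(S,p)=e^{o(k)}$ if and only if $\gamma(L_k,p)=e^{-o(k)}$.*

### 6.2 Random Lists below Capacity

THEOREM 4. *Fix $m,p,\delta$, an error $\epsilon\le1/4$, and a rate $0<R<R_0$. There are constants $c,C>0$ such that, with high probability, a random list of rate $R$ satisfies*
$$e^{ck^{1/3}}\le n(L,p)\le e^{Ck^{1/3}}.$$

The capacity increases continuously from $0$ to $\ln m$ as $p$ goes from $0$ to $1$. So every rate $R<\ln m$ has a critical retention probability. At any fixed $p$ above it the query needs $\exp(\Theta(k^{1/3}))$ rows, and at any fixed $p$ below it the query needs $\exp(\Theta(k))$ rows.

This saving does not come from a low-degree approximation of the query. A remark after the proof of Lemma 5 shows that these same lists have approximate degree $\Omega(k)$.

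## 7. NUMERICAL VALUES

For a uniformly random query, Theorem 1 gives
$$n=p^{-2(1-1/m)k+o(k)}.$$
Matrix inversion uses $g=A^{-1}f$. By Parseval's identity, its variance per row, averaged over queries and cells, is $\frac14(X^k-1)$ with $X=(1+(m-1)p^{-2})/m$. This base is the arithmetic mean of the numbers $1,p^{-2},\dots,p^{-2}$. The optimal base is their geometric mean, which is strictly smaller.

The table below evaluates the formulas for $m=2$, with all entries in bits per column.

| $p$ | $R_0$ | $R_1$ | $R_2$ | Optimal exponent, uniformly random query | $\log_2X$ |
|---|---|---|---|---|---|
| 0.2 | 0.029 | 0.083 | 0.235 | 2.322 | 3.700 |
| 0.5 | 0.189 | 0.426 | 0.722 | 1.000 | 1.322 |
| 0.8 | 0.531 | 0.809 | 0.965 | 0.322 | 0.358 |

For example, at $p=0.2$ a uniformly random query needs $5^{k+o(k)}$ rows, while the average variance of inversion grows as $13^k$. At $p=0.5$, a random list of $2^{0.18k}$ cells needs only $\exp(\Theta(k^{1/3}))$ rows.

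## 8. SUMMARY AND FUTURE WORK

For uniform perturbation with fixed $m$ and $p$, we have shown the following.

- The number of rows needed for a random count query has an explicit exponent, with four regimes.
- Strictly below capacity, an exponentially long random list costs the same as one cell, up to a constant factor in the exponent $k^{1/3}$.
- For any list, subexponential reconstruction of all its sublists is equivalent to decoding with subexponentially small success probability.

These are asymptotic bounds on rows, and our estimators may take exponential time. Open problems include efficient estimators for structured lists, the exponent for unequal buckets, and the behavior when $R-R_0$ tends to zero with $k$.

## 10. APPENDIX

**Order of the three rates.** Strict convexity of $\varphi$ gives $R_0<R_1<\ln\alpha$. Since $\tau_*<1-1/m$, we have $R_2<\ln m$. The concave function $h(\tau)+2\tau\ln p$ is maximized at $\tau_*$, and substitution gives
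$$R_2-2\tau_*\ln(1/p)=\varphi(2).\tag{2}$$

To compare $R_1$ and $R_2$ we use the entropic uncertainty principle [11]: for a unit vector in $\mathbb C^m$, the entropies of its squared coordinates in the standard and Fourier bases sum to at least $\ln m$. Apply this to the normalization of $(\alpha,\beta,\dots,\beta)$, whose Fourier transform is proportional to $(1,p,\dots,p)$. The two entropies are $\ln m-2\varphi'(2)+\varphi(2)$ and $h(\tau_*)$. Hence $R_2\ge2R_1-\varphi(2)\ge R_1$, where the last step uses $\varphi'(2)\ge\varphi(2)-\varphi(1)$.

**Lemma 1** (cancelling inexact matches).

PROOF: By [4] and symmetrization, there is a real polynomial $Q$ of degree $D=O(\sqrt{k\ln(1/\eta)})=o(k)$ with $Q(0)=1$ and $|Q(w)|\le\eta$ for $w=1,\dots,k$.

Since $|x|$ is a sum of functions of single columns, $Q(|x|)=\sum_{|\omega|\le D}b_\omega\chi_\omega(x)$. Each $|b_\omega|\le1$ because $|Q(|x|)|\le1$. The sum has $e^{o(k)}$ terms.

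The operator $\kappa\mapsto A^{-1}(\chi_\omega A\kappa)$ is a tensor product. It acts as the identity on columns where $\omega$ is zero. On each other column its $\ell_\infty$ operator norm is at most that of the one-column inverse, which is at most $2/p$. Therefore
$$|A^{-1}(\chi_\omega A\kappa)(y)|\le(2/p)^D\max_{|v|\le D}|\kappa(y+v)|.$$
Summing over $\omega$ proves the lemma. □

**Lemma 2** (good kernels give estimators).

PROOF: Apply Lemma 1 to the kernel with $\eta=e^{-\sqrt k}$, and put $F=A\kappa'$. Then $F(0)=1$, and $|F(z)|\le\eta|A\kappa(z)|$ for $z\ne0$. Also
$$\kappa'(y)^2\le e^{o(k)}\sum_{|v|\le D}\kappa(y+v)^2.$$
By translation invariance, $\kappa'$ still satisfies condition 3.

Condition 4 partitions $G$ into at most $(k+1)^2$ classes, one of which is $\{0\}$. These classes are the orbits under permuting columns within blocks and permuting the nonzero values within columns. The matrix $A$ commutes with these symmetries. Hence $\kappa'$, $F$ and $W=A(\kappa'^2)$ are constant on each class.

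For a class $S$, let $X_S(x)=|L\cap(x-S)|$. This is a binomial variable with mean $\mu_S=q|S|$. By Bernstein's inequality, the bound
$$|X_S(x)-\mu_S|\le k\sqrt{\mu_S}+k^2\tag{3}$$
fails with probability at most $2e^{-k^2/2}$. With high probability it holds for all $S$ and $x$, and we assume this from now on. It implies
$$X_S\le2\mu_S+2k^2,\qquad(X_S-\mu_S)^2\le4k^4(X_S+\mu_S).\tag{4}$$
The second inequality is immediate when $\mu_S\ge1$. When $\mu_S<1$, it follows from $X_S\le3k^2$ and $(X_S-\mu_S)^2\le X_S^2+\mu_S^2$.

Define
$$g(y)=q+\sum_{c\in G}(f(c)-q)\,\kappa'(y-c).$$

*Bias.* We have $Ag(x)-f(x)=\sum_{S\ne\{0\}}F(S)(X_S(x)-\mu_S)$. By (3), Cauchy–Schwarz, and conditions 1 and 2,
$$|Ag(x)-f(x)|\le\eta\,k(k+1)\Big(q\sum_z(A\kappa(z))^2\Big)^{1/2}+\eta\,k^2(k+1)^2\le\eta\,k^{O(1)}.$$
This is below $\epsilon/2$ for large $k$.

*Second moment.* Since $g(y)-q=\sum_S\kappa'(S)(X_S(y)-\mu_S)$, Cauchy–Schwarz and (4) give
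$$(g(y)-q)^2\le k^{O(1)}\Big(\sum_{c\in L}\kappa'(y-c)^2+q\sum_z\kappa'(z)^2\Big).$$
Applying $A$ to the first sum yields, by (4) again,
$$\sum_SW(S)X_S(x)\le2q\sum_zW(z)+2k^2(k+1)^2\max W.$$
Now $q\sum_zW(z)=q\sum_z\kappa'(z)^2=\frac12e^{Rk}\langle\kappa'^2\rangle$. So condition 3 gives $\max A(g^2)\le e^{Ek+o(k)}$, and (1) completes the proof. □

**Lemma 3** (existence of good kernels).

PROOF: *Case $R\le R_1$.* Let $B=\{z:a(z)\ge e^{Rk}\}$, a Hamming ball about $0$. Let $Z$ be the noise vector, whose law is $m^{-k}a$. Put $P=\Pr[Z\in B]$ and $\kappa=1_B/P$.

For each $x$, the weight $|x+Z|$ stochastically dominates $|Z|$. Hence $0\le A\kappa\le A\kappa(0)=1$. Also $P=\langle a1_B\rangle\ge e^{Rk}\langle1_B\rangle$, so $e^{Rk}\langle\kappa\rangle\le1$. Since $\kappa^2=\kappa/P$, we obtain
$$e^{Rk}\langle(A\kappa)^2\rangle\le e^{Rk}\langle A\kappa\rangle\le1,\qquad e^{Rk}\langle\kappa^2\rangle\le1/P,\qquad\max A(\kappa^2)=1/P.$$

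The variable $\ln a(Z)$ is a sum of $k$ independent terms, each with cumulant generating function $\lambda\mapsto\varphi(1+\lambda)$. By Cramér's theorem,
$$-\tfrac1k\ln P\to\sup_{\lambda\ge0}\{\lambda R-\varphi(1+\lambda)\}.$$
Because $R\le\varphi'(2)$, the supremum is attained in $[0,1]$ and equals $E(R)$.

*Case $R\ge R_2$.* Let $\tau=h^{-1}(R)$ and $j=\lfloor\tau k\rfloor$, so that $N_j\ge e^{Rk}/k^{O(1)}$. Put
$$F=\frac1{N_j}\sum_{|\omega|=j}\chi_\omega,\qquad\kappa=p^{-j}F.$$
The function $F$ is real and depends only on $|z|$, being a normalized Krawtchouk polynomial. We have $A\kappa=F$, $|F|\le F(0)=1$ and $\langle F^2\rangle=1/N_j$. Further, $\langle\kappa^2\rangle=p^{-2j}/N_j$ and $\kappa^2\le p^{-2j}$. All four conditions follow, with $E=2\tau\ln(1/p)$.

*Case $R_1<R<R_2$.* Write $R=\theta R_1+(1-\theta)R_2$. Take the tensor product of the rate-$R_1$ kernel on $\lfloor\theta k\rfloor$ columns and the rate-$R_2$ kernel on the remaining columns. Every quantity in conditions 1–3 is multiplicative under tensor products. So this kernel is good with exponent $\theta E(R_1)+(1-\theta)E(R_2)$. We have $E(R_1)=R_1-\varphi(2)$, and (2) gives $E(R_2)=R_2-\varphi(2)$. The exponent is therefore $R-\varphi(2)$. □

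**Lemma 4** (two distributions).

PROOF: Put $\delta'=(\delta+1/2)/2$. Choose $n_0=n_0(\zeta,\delta)$ so that the fraction of $n_0$ or more independent rows lying in $L$ is within $\zeta/3$ of its mean, except with probability $\delta'-\delta$.

Draw a table of $n'=\max(n(L,p),n_0)$ independent rows from $P_+$ or from $P_-$. The estimator identifies the source with error probability at most $\delta'$ in each case. So the two laws of the perturbed table have total variation distance at least $1-2\delta'$. That distance is at most $\sqrt{n'H^2(P_+A,P_-A)}$. Finally, $n(L,p)\ge n'/n_0$. □

**Lemma 5** (lower bounds for random lists).

PROOF: Let $N=e^{Rk}$ and
$$\xi_0=\frac{f-q}{q(1-q)}.$$
The values $\xi_0(c)$ are independent, with mean $0$, mean absolute value $2$ and variance $1/(q(1-q))$. Each Fourier coefficient of $\xi_0$ therefore has mean square at most $4/N$. Since $|L|/(qm^k)\to1$ in probability, $\langle|\xi_0|\rangle\to2$ and $\langle\xi_0f\rangle\to1$.

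For $0\le\tau<h^{-1}(R)$, let $\xi$ be $\xi_0$ with all Fourier terms of weight at most $\tau k$ removed. The removed part has expected squared $L^2$ norm at most $4e^{k(h(\tau)-R)}\to0$. So $\langle\xi\rangle=0$, and in probability
$$\langle|\xi|\rangle\to2,\qquad\langle\xi f\rangle\to1.\tag{5}$$

Fix $b>0$ with $1/(1+b)>2\epsilon$. Let $\xi_\pm$ be the positive and negative parts of $\xi$. Let $P_\pm$ have density $(\xi_\pm+b)/(\langle\xi_+\rangle+b)$ with respect to the uniform distribution. By (5), $P_+(L)-P_-(L)\to1/(1+b)$.

With high probability the perturbed densities are bounded below by a positive constant, and they differ by $A\xi/(\langle\xi_+\rangle+b)$. Lemma 4 then gives
$$n(L,p)\ge\frac c\Delta,\qquad\text{where }\ \Delta=\big\langle\min(|A\xi|,(A\xi)^2)\big\rangle.$$
By Markov's inequality, $\Delta\le k\,\mathbb E\Delta$ with high probability. It remains to bound $\mathbb E\Delta$.

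(a) Take $\tau=0$, so that $A\xi(y)=m^{-k}\sum_c\xi_0(c)(a(y-c)-1)$. Write $a-1=a_1+a_2$ with $a_1=a1_{a>N}$ and $a_2=a1_{a\le N}-1$. Split $A\xi(y)=Y_1+Y_2$ accordingly. Put $M=N^{-\lambda}\langle a^{1+\lambda}\rangle$, and note that $M\ge1/N$. Then
$$\mathbb E|Y_1|\le2\langle a_1\rangle\le2M,\qquad\mathbb EY_2^2\le\frac4N\big(\langle a^21_{a\le N}\rangle+1\big)\le8M.$$
Considering which of $|Y_1|,|Y_2|$ is larger shows that
$$\min\big(|Y_1+Y_2|,(Y_1+Y_2)^2\big)\le2|Y_1|+4Y_2^2.$$
Hence $\mathbb E\Delta\le36M=36e^{-k(\lambda R-\varphi(1+\lambda))}$.

(b) The function $h(t)+2t\ln p$ decreases for $t\ge\tau_*$. By Parseval's identity,
$$\mathbb E\Delta\le\frac4N\sum_{j>\tau k}N_jp^{2j}\le4k\,e^{k(h(\tau)-R)}p^{2\tau k}\le4k\,p^{2\tau k}.$$
□

*Remark.* The function $\xi$ is orthogonal to every function $u$ whose Fourier degree is at most $\tau k$. By (5), such a $u$ has $\max|f-u|\ge\langle\xi f\rangle/\langle|\xi|\rangle=1/2-o(1)$. This proves the claim about approximate degree in Section 6.2.

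**Theorem 1** (the exponent).

PROOF: Lemmas 2 and 3 give the upper bound. For $R\le R_2$, Lemma 5(a) gives the lower bound: take $\lambda=0$ in the first regime, the maximizing $\lambda$ in the second, and $\lambda=1$ in the third. For $R>R_2$, apply Lemma 5(b) with $\tau$ arbitrarily close to $h^{-1}(R)$. □

**Theorem 2** (decodable lists).

PROOF: Let $d$ be an optimal decoder at retention probability $p'$, and put $\gamma=\gamma(L,p')$. Define
$$u_c=\frac{A_{p'}d_c}{A_{p'}d_c(c)}.$$
Then $u_c\ge0$, $u_c(c)=1$ and $\sum_cu_c\le1/\gamma$. For weights $w(c)\in[0,1]$, extended by zero outside $L$, consider the polynomial
$$G_x(z)=\sum_{c\in L}w(c)\,u_c(x)\,z^{|x-c|}.$$
It satisfies $G_x(0)=w(x)$, and $|G_x(z)|\le1/\gamma$ for $|z|\le1$. The theorem is the case $w=1_S$.

*Estimating $G_x$ on the circle.* For $z=e^{i\theta}$, let $g_\theta$ be the function with $A_pg_\theta(x)=G_x(z)$. The contribution of $c$ to $g_\theta$ is obtained by applying a tensor product of one-column matrices to $w(c)d_c/A_{p'}d_c(c)$. With $r=p'/p$, each one-column matrix has the form
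$$A_p^{-1}\big(zI+(1-z)\Pi\big)A_{p'}=zA_r+(1-z)B.$$
Here $\Pi$ projects onto the value of $c$ in that column, and $B=A_p^{-1}\Pi A_{p'}$.

The entries of $B$ are real and at most $2/p$ in absolute value. The entries of $A_r$ are at least $(1-r)/m$. So each entry of the matrix above equals the corresponding entry of $A_r$ times $z+(1-z)s$, for some real $s$ with $|s|\le\sigma:=2m/(p-p')$. Since $|z|=1$,
$$|z+(1-z)s|^2=1+s(s-1)|1-z|^2\le e^{2\sigma^2\theta^2}.$$
The tensor product is thus dominated entrywise by $e^{k\sigma^2\theta^2}A_r$. This dominating matrix does not depend on $c$, which is why the size of the list drops out:
$$|g_\theta|\le\frac{e^{k\sigma^2\theta^2}}{\gamma}\,A_r\Big(\sum_cd_c\Big)\le\frac{e^{k\sigma^2\theta^2}}{\gamma}.$$

*Passing from an arc to the center.* Let $\eta=e^{-\Lambda}=\epsilon\gamma/2$ and $\theta_0=\min(1,(\Lambda/k)^{1/3})$. Following Carleman's classical construction, let $\Phi$ be the bounded outer function on the unit disc whose boundary modulus is $\eta^{1-\pi/\theta_0}$ for $|\theta|\le\theta_0$ and $\eta$ elsewhere. The logarithm of this modulus has mean zero, so we may take $\Phi(0)=1$. By the mean value property,
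$$G_x(0)=\frac1{2\pi}\int_{-\pi}^{\pi}G_x(e^{i\theta})\Phi(e^{i\theta})\,d\theta.$$
Define
$$g=\operatorname{Re}\frac1{2\pi}\int_{-\theta_0}^{\theta_0}g_\theta\,\Phi(e^{i\theta})\,d\theta.$$
The omitted part of the circle contributes at most $\eta/\gamma$, so $|A_pg-w|\le\epsilon/2$. Also
$$\ln\max|g|\le k\sigma^2\theta_0^2+\frac{\pi\Lambda}{\theta_0}+\Lambda=O\big(k^{1/3}\Lambda^{2/3}+\Lambda\big).$$
Now apply (1), using $\ln(1/\epsilon)\le\Lambda$. □

**Theorem 3** (characterization by decoding).

PROOF: Write $L=L_k$ and $\gamma=\gamma(L,p)$.

Suppose that $\gamma=e^{-o(k)}$. Take an optimal decoder at $p$ and put $u_c=Ad_c/Ad_c(c)$. Apply Lemma 1, with $\eta=\epsilon\gamma/2$, to each function $\kappa_c(z)=d_c(c+z)/Ad_c(c)$. Let $g(y)=\sum_{c\in S}\kappa_c'(y-c)$. Then
$$Ag(x)=\sum_{c\in S}Q(|x-c|)\,u_c(x),$$
which is within $\eta/\gamma=\epsilon/2$ of $1_S(x)$. Moreover,
$$|g(y)|\le\frac{e^{o(k)}}\gamma\sum_{|v|\le D}\sum_cd_c(y+v)=e^{o(k)}.$$
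By (1), $n(S,p)=e^{o(k)}$ uniformly in $S$.

For the converse, we show that some $S\subseteq L$ has $n(S,p)\ge c\gamma^{-1/2}$. We may assume $\gamma\le1/4$. By the minimax theorem, there is a distribution $\mu$ on $L$ with
$$\sum_y\max_c\mu(c)A(c,y)=\gamma.$$
For independent uniform signs $s_c$, Cauchy–Schwarz gives
$$\mathbb E\sum_y\Big|\sum_cs_c\mu(c)A(c,y)\Big|\le\sum_y\Big(\max_c\mu(c)A(c,y)\cdot\sum_c\mu(c)A(c,y)\Big)^{1/2}\le\sqrt\gamma.$$
Fix signs for which the sum is at most $\sqrt\gamma$, and let $S=\{c:s_c=1\}$. Then $|2\mu(S)-1|\le\sqrt\gamma$.

Let $P_+$ and $P_-$ be $\mu$ conditioned on $S$ and on $L\setminus S$. We have $P_+(S)-P_-(S)=1$, and the triangle inequality gives
$$H^2(P_+A,P_-A)\le\|P_+A-P_-A\|_1\le4\sqrt\gamma.$$
Lemma 4 completes the proof. □

**Theorem 4** (random lists below capacity).

PROOF: *Upper bound.* Choose $p'<p$ and $R'>R$ so that $R'$ is below the capacity at $p'$. Let $a'$ be the noise density at $p'$, and let $B=\{z:a'(z)\ge e^{R'k}\}$. By the law of large numbers, the noise at $p'$ lies in $B$ with probability at least $1/2$ for large $k$. Since $\langle a'\rangle=1$, we have $q|B|\le e^{-(R'-R)k}$.

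Fix an integer $\ell>\ln m/(R'-R)$. The probability that some translate of $B$ contains $\ell$ listed cells is at most $m^k(q|B|)^\ell\to0$. When no translate does, $d_c(y)=1_B(y-c)/\ell$ is a decoder, and $\gamma(L,p')\ge1/(2\ell)$. Theorem 2 now applies with $\Lambda=O(1)$.

*Lower bound.* We use the following consequence of [14, Theorem 3]. Suppose that samples from an unknown distribution $P$ on $\{0,1\}^d$ have their bits flipped independently with a fixed probability in $(0,1/2)$. Then estimating $P(0)$ with mean squared error at most $0.09$, for every $P$, requires $\exp(\Omega(d^{1/3}))$ samples.

Choose a small $\tau>0$ with $R+h(\tau)<\ln m$, and let $d=\lfloor\tau k\rfloor$. The expected number of pairs of listed cells within distance $d$ is $o(e^{Rk})$. So with high probability some $c\in L$ has no other listed cell within distance $d$. For $b\in\{0,1\}^d$, the row $c+(b,0,\dots,0)$ is then in $L$ exactly when $b=0$.

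A perturbed copy of this row can be generated from a copy of $b$ whose bits have been flipped with probability $\beta/(\alpha+\beta)$. In column $i\le d$, output $c_i$ plus the noisy bit with probability $(\alpha+\beta)/m$, and otherwise output one of the other $m-2$ values uniformly. In the remaining columns, perturb $c_i$ directly.

Run the estimator for $L$ on a constant number of independent tables generated in this way. Give each table $\max(n(L,p),n_0)$ rows, for a sufficiently large constant $n_0$. Take the median of the answers and clip it to $[0,1]$. The result is within $0.26$ of $P(0)$ with probability at least $0.99$, so its mean squared error is below $0.09$. The procedure uses $O(n(L,p))$ samples. Hence $n(L,p)\ge\exp(\Omega(k^{1/3}))$. □
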